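# Exact consistency thresholds for least squares in subanalytic models on a finite design space

Claude

*Autonomous unpublished manuscript*

**Abstract** Pronzato (2010) proved that, on a finite design space, nonlinear least squares is strongly consistent when the information separating the true parameter from the others grows faster than $\log\log N$. We determine how far this rate can be lowered in each identifiable, continuous, subanalytic model with a compact parameter set and i.i.d. errors of finite variance. Either no rate is needed, or the exact threshold is one of $\log\log N$, $\log\log\log\log N,\ldots$, the logarithm being iterated an even number of times. A geometric index of the model decides which. Above the threshold, consistency holds for every sequential design. Below it, consistency fails with probability one for some non-random design. Every even iterate occurs in a polynomial model. The same classification holds for maximum likelihood in Bernoulli trials.

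**Key words:** finite design space, iterated logarithm, least squares, sequential design, strong consistency, subanalytic set

# 1 Introduction: background and statement of the problem

Let $\mathcal X$ be a set of $K$ design points and $\Theta$ a compact subset of $\mathbb R^p$. The observations are

$$Y_i=\eta(x_i,\bar\theta)+\varepsilon_i,\qquad x_i\in\mathcal X,\quad\bar\theta\in\Theta, \tag{1}$$

with i.i.d. centred errors whose variance is finite and positive, and is normalized to one. The design may be sequential: for some filtration $(\mathcal F_i)$, the point $x_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. We write $r_N(x)$ for the number of visits to $x$ up to time $N$, $\hat\theta^N_{LS}$ for any least-squares estimator over $\Theta$, and

$$D_N(\theta,\bar\theta)=\sum_{x\in\mathcal X}r_N(x)\,[\eta(x,\theta)-\eta(x,\bar\theta)]^2 . \tag{2}$$

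A *rate* is a nondecreasing sequence $a_N\ge1$ with $a_N/N\to0$. We ask for which rates the condition

$$\text{for all }\delta>0,\qquad \frac1{a_N}\inf_{\|\theta-\bar\theta\|\ge\delta}D_N(\theta,\bar\theta)\to\infty\quad\text{almost surely} \tag{3}$$

guarantees strong consistency.

Wu (1981) showed that divergence of $D_N$ is necessary for consistent estimation, under regularity conditions on the error density, and that it is sufficient when $\Theta$ is finite. It is also sufficient in linear regression with a non-random design (Lai et al., 1979). For sequential designs on general design spaces, additional growth conditions appear, see Lai and Wei (1982), Lai (1994) and Skouras (2000). The closest result to ours is Theorem 1 of Pronzato (2010): when $\mathcal X$ is finite, $a_N=\log\log N$ suffices. Pronzato (2009) treats martingale-difference errors, at the price of a faster rate. Theorem 1 was used to prove the asymptotic optimality of one-step ahead adaptive $D$-optimal design. Freise et al. (2021a,b) extended that optimality to compact design spaces. In those applications the information grows linearly, so they do not reveal whether $\log\log N$ is needed.

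We answer the question for identifiable models that are continuous and subanalytic, which includes analytic models on a box. To the model and $\bar\theta$ we attach an index $\kappa\in\{1,2,\ldots,\infty\}$. If $\kappa=\infty$, then $a_N=1$ suffices. Otherwise a rate suffices for all designs if and only if it is eventually bounded below by a positive multiple of the $2\kappa$-fold iterated logarithm of $N$. All values of $\kappa$ occur. Thus Pronzato's rate cannot be lowered in general, but in particular models it can be, and only by discrete steps. For instance, no model of this class has threshold $\log\log\log N$ or $(\log\log N)^{1/2}$.

Sect. 2 defines the index. Sect. 3 gives the classification and its consequences for weak consistency and for one-step ahead design. Sect. 4 covers Bernoulli trials and Sect. 5 contains examples. All proofs are in the appendix.

# 2 The imitation index

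Put $g_x(\theta)=\eta(x,\theta)-\eta(x,\bar\theta)$, $g=(g_x)_{x\in\mathcal X}$ and $G=g(\Theta)$. On $\mathbb R^{\mathcal X}$ we use the maximum norm, and $u_H$ is the restriction of $u$ to $H\subset\mathcal X$. Two assumptions are in force throughout.

$\mathbf H_\eta$: $\Theta$ is compact, and each $\eta(x,\cdot)$ is continuous on $\Theta$ with a subanalytic graph.

$\mathbf H_{\rm id}$: $g(\theta)=0$ only for $\theta=\bar\theta$.

$\mathrm H_\eta$ holds when $\Theta$ is compact and semialgebraic and each $\eta(x,\cdot)$ is real-analytic on a neighbourhood of $\Theta$. Without $\mathrm H_{\rm id}$, no design satisfies (3). Under both assumptions, $\theta\to\bar\theta$ is equivalent to $g(\theta)\to0$.

A distant parameter can have the best fit if it explains the noise at heavily sampled points better than every parameter near $\bar\theta$. At such points its coordinates $g_x$ are small. What matters is therefore how accurately small coordinates can be reproduced near the origin of $G$.

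For $s,t\in(0,\infty)^k$, call $v\in G$ an *$(s,t)$-imitation* of $u\in G$ if

$$\|v\|\le s_1,\qquad\text{and}\qquad |v_x-u_x|\le s_j|u_x|\ \text{ for all }x,j\text{ such that }|u_x|\le t_j . \tag{4}$$

Let $\Phi_k(s,t)$ be the statement that every $u\in G$ has an $(s,t)$-imitation, and let $\mathrm P_k$ be the statement

$$\forall s_1>0\ \ \exists t_1>0\ \ \cdots\ \ \forall s_k>0\ \ \exists t_k>0:\quad\Phi_k(s,t).$$

The **imitation index** $\kappa$ is the least $k\ge1$ for which $\mathrm P_k$ fails, with $\kappa=\infty$ if there is none. It depends only on $G$.

Subanalyticity lets us replace these quantifiers by polynomial inequalities. We say *definable* for globally subanalytic. With the convention $t_0=1/2$, define for each integer $C\ge2$ the *horn*

$$\Omega_k(C)=\{t\in\mathbb R^k:\ 0<t_j\le t_{j-1}^{\,C},\ j=1,\ldots,k\}. \tag{5}$$

Horns shrink as $C$ grows. We write $t^q=t_1^{q_1}\cdots t_k^{q_k}$, and $f\asymp t^q$ when $|f|/t^q$ lies between two positive constants. The first lemma is a standard consequence of the theory in van den Dries and Miller (1996).

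**Lemma 1** *(i) A definable subset of $\mathbb R^k$, or its complement, contains a horn. Hence a definable set that meets every horn contains one.*

*(ii) If $f$ is a definable function on a horn, then on some horn either $f=0$, or $f\asymp t^q$ with $q\in\mathbb Q^k$. In the second case $|f|>t_k^C$ on some horn, for some $C$.*

**Lemma 2** *There is $C$ such that, for all $(s_1,t_1,\ldots,s_k,t_k)\in\Omega_{2k}(C)$, $\Phi_k(s,t)$ holds if and only if $\mathrm P_k$ does.*

A finite index yields a family of points that cannot be imitated, with coordinates on $\kappa$ separate scales.

**Lemma 3** *Suppose that $\kappa=k<\infty$. Then $k\le\min(p,K-1)$. Moreover, there exist $C$, $\delta>0$, a partition $\mathcal X=H_0\cup\cdots\cup H_k$ and a map $u:\Omega_k(C)\to G$ with the following property. To each $x\in H_j$, $j\ge1$, correspond a function $z_x(t_1,\ldots,t_j)$ and a monomial $\omega_x=c_x t_1^{q_{x,1}}\cdots t_j^{q_{x,j}}$, with $c_x>0$ and $q_{x,j}>0$, such that on $\Omega_k(C)$*

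$$v\in G,\ \|v\|\le\delta\quad\Longrightarrow\quad |v_x-u_x(t)|\ge\omega_x\ \text{ for some }x\notin H_0, \tag{6}$$

$$|z_x|\le t_{j-1}^{-C}\,\omega_x,\qquad |u_x(t)-z_x|\le t_j\,\omega_x\qquad(x\in H_j,\ j\ge1). \tag{7}$$

# 3 Least squares in nonlinear regression

Let $\ell(r)=\log\log\max(r,e^e)$, let $\ell_k$ be the $k$-fold iterate of $\ell$, and put $\ell_\infty\equiv1$. For large $N$, $\ell_k(N)$ is the logarithm iterated $2k$ times.

The lower bound rests on two lemmas. In both, each design point carries its own infinite sequence of errors, the sequences are independent, and $y_x(n)$ is the mean of the first $n$ errors at $x$.

**Lemma 4** *There are constants $b_0,c_0\ge1$ with the following property. Let $H\subset\mathcal X$, $h\ge1$ and $M\ge\exp(c_0h^2)$. For $x\in H$ and $i=1,\ldots,M$, let the integers $n_{x,i}$ and reals $z_{x,i}$ satisfy*

$$n_{x,0}\ge b_0h^2,\qquad n_{x,i}\ge2n_{x,i-1},\qquad\sqrt{n_{x,i}}\,|z_{x,i}|\le h .$$

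*Then, with probability at least $1-3K/h^2$, some $i$ satisfies $\sqrt{n_{x,i}}\,|y_x(n_{x,i})-z_{x,i}|\le1$ for all $x\in H$.*

A prescribed fluctuation of $h$ standard errors is thus found after a waiting time that is doubly exponential in $h^2$. Lemma 3 leads to $\kappa$ nested waits of this kind.

**Lemma 5** *Suppose that $\kappa=k<\infty$, and take $\delta$ from Lemma 3. There is $B$ such that, for every large integer $m$, there is a finite, non-random, coordinatewise nondecreasing list of vectors $n\in\mathbb N^{\mathcal X}$ with these properties:*

*(a) all entries are at least $m$, and the total $N(m)$ of the last vector satisfies $\ell_k(N(m))\le Bm$;*

*(b) with probability at least $1-B/m$, there is $n$ in the list such that every least-squares estimator $\hat\theta$ based on the first $n_x$ observations at each $x$ has $\|g(\hat\theta)\|>\delta$.*

The main result follows.

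**Theorem 1** *Assume $\mathrm H_\eta$ and $\mathrm H_{\rm id}$ in the model (1), and let $(a_N)$ be a rate.*

*(i) If $\liminf a_N/\ell_\kappa(N)>0$, then $\hat\theta^N_{LS}\to\bar\theta$ almost surely for every sequential design satisfying (3).*

*(ii) If $\liminf a_N/\ell_\kappa(N)=0$, there is a non-random design with $\min_xr_N(x)/a_N\to\infty$, which therefore satisfies (3), such that $\limsup\|\hat\theta^N_{LS}-\bar\theta\|>0$ almost surely, whichever minimizer is selected.*

In particular, divergence of the information suffices for all designs exactly when $\kappa=\infty$. By Lemma 3, a one-parameter model needs either the full rate $\log\log N$ or no rate. With more parameters the whole hierarchy appears.

**Theorem 2** *For every $k\ge1$ there is a model with $K=2k+1$, $\Theta=[-1,1]^{3k+2}$ and $\bar\theta=0$, polynomial in $\theta$ and satisfying $\mathrm H_{\rm id}$, for which $\kappa=k$.*

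**Remark 1** An informal picture, not used in the proofs, explains the four logarithms. Let $G$ consist of the three sheets $(0,0,b,b')$, $(0,a,b,b)$ and $(1,a,b,b+ab)$. Sample the four points $m,n,N,N$ times. The distant third sheet pays about $m$ at the first point. To beat the first sheet, it needs a fluctuation $a$ at the second point with $na^2\gtrsim m$. This recurs only if $\log\log n\gtrsim m$. It makes an angle of order $a$ with the second sheet, so it gains at most about $a\log\log N$ over that sheet. Since $a$ is roughly $n^{-1/2}$, we also need $\log\log N\gtrsim\sqrt n$. Together these give $m\lesssim\ell_2(N)$.

The models of Theorem 2 are built for the purpose. They have more parameters than design points and are singular at $\bar\theta$. Some degeneracy is unavoidable, as the following assumption shows. Its rank condition is $\mathrm H_{\mathcal X}$-(iv) of Pronzato (2010).

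$\mathbf H_{\rm reg}$: $K\ge p$, $\bar\theta$ is interior to $\Theta$, the gradients $\mathrm f_\theta(x)=\partial\eta(x,\theta)/\partial\theta$ exist and are continuous near $\bar\theta$, and any $p$ of the vectors $\mathrm f_{\bar\theta}(x)$ are linearly independent.

**Theorem 3** *Assume $\mathrm H_\eta$ and $\mathrm H_{\rm id}$.*

*(i) If the $\eta(x,\cdot)$ are analytic on a connected open set containing $\Theta$, then $\kappa=\infty$ unless $\bar\theta$ lies in a Lebesgue-null set determined by the model.*

*(ii) Under $\mathrm H_{\rm reg}$, $\kappa\in\{1,\infty\}$. If in addition no $\theta\ne\bar\theta$ has the same responses as $\bar\theta$ at $p+1$ design points, then $\kappa=\infty$.*

For sequential designs the threshold can also govern convergence in probability.

**Corollary 1** *In case (ii) of Theorem 1, suppose that $\mathcal X$ contains a point at which the response does not depend on $\theta$. Then there are a sequential design satisfying (3), a number $\delta'>0$ and non-random times $N'_i\to\infty$ such that $\Pr\{\|\hat\theta^{N'_i}_{LS}-\bar\theta\|>\delta'\}\to1$.*

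**Remark 2** Theorem 1 of Pronzato (2010), in the version dated June 19, 2009, ends by asserting that divergence of the information gives weak consistency for random designs too. Corollary 1 and Example 2 show that this assertion fails for sequential designs. The strong-consistency statement of that theorem and the optimality theorem of that paper are not affected.

The designs in our lower bounds are tailored to $\bar\theta$. We do not claim that they arise from the one-step ahead rule

$$x_{N+1}=\arg\max_{x\in\mathcal X}d_N(x,\hat\theta^N_{LS}),\qquad d_N(x,\theta)=\mathrm f_\theta^\top(x)\,\mathrm M^{-1}(\xi_N,\theta)\,\mathrm f_\theta(x), \tag{8}$$

where $\mathrm M(\xi_N,\theta)=N^{-1}\sum_xr_N(x)\mathrm f_\theta(x)\mathrm f_\theta^\top(x)$. The upper bound does apply to this rule. Pronzato's optimality theorem requires every $p$ design points to identify $\bar\theta$. One can instead insert non-adaptive observations, an idea used by Lai (1994) and Chaudhuri and Mykland (1995), and very few are needed.

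**Corollary 2** *Assume $\mathrm H_\eta$, $\mathrm H_{\rm id}$ and $\mathrm H_{\rm reg}$. Suppose that, for all $\theta\in\Theta$, the gradients exist and $\mathrm M(\xi_p,\theta)$ is non-singular. Use (8) for $N\ge p$, except at a non-random set of times at which the points of $\mathcal X$ are visited in turn. Let $F_N$ count these times up to $N$. If $F_N/N\to0$ and $F_N/\ell_\kappa(N)\to\infty$, then almost surely $\hat\theta^N_{LS}\to\bar\theta$ and $\mathrm M(\xi_N,\bar\theta)$ tends to the $D$-optimal matrix for $\bar\theta$.*

When $\kappa=\infty$, the forced visits may therefore be arbitrarily sparse.

# 4 Maximum likelihood in Bernoulli trials

Now let $Y_i\in\{0,1\}$, with $\Pr\{Y_i=1\mid\mathcal F_{i-1}\}=\pi(x_i,\bar\theta)$ and $0<\pi(x,\theta)<1$ on $\mathcal X\times\Theta$. Define $g$, $G$, $\kappa$ and $D_N$ with $\pi$ in place of $\eta$. Under $\mathrm H_\eta$, this $D_N$ is within constant factors of the cumulated Kullback–Leibler divergence, so either may be used in (3).

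**Theorem 4** *If $\pi$ satisfies $\mathrm H_\eta$ and $\mathrm H_{\rm id}$, then Theorem 1 and Corollary 1 hold for the maximum-likelihood estimator.*

Theorem 3 concerns only the response functions and applies unchanged. Rescaling $G$ does not change $\kappa$. Hence $\pi=1/2+\epsilon\eta$, with $\eta$ from Theorem 2 and $\epsilon>0$ small, realizes every threshold.

# 5 Examples

**Example 1:** Michaelis–Menten, exponential and logistic models. Pronzato (2010, Examples 2–4) checks that in these two-parameter models any two distinct admissible design points identify $\theta$ and have independent gradients. Take $\Theta$ to be a box as allowed there, $\bar\theta$ interior and $K\ge2$. Theorem 3(ii) gives $\kappa=\infty$. Any sequential design that visits at least two points infinitely often therefore gives strong consistency, however unequal the frequencies.

**Example 2:** Estimation of a frequency. Take $\eta(x,\theta)=\sin(\theta x)$, $\mathcal X=\{0,1/2,1,2\}$, $\Theta=[-1,4]$ and $\bar\theta=0$. The point $1/2$ identifies $\bar\theta$. If $\|g(\theta)\|\le1/4$, then $|\theta|<0.51$, so $\sin\theta$ and $\sin2\theta$ have the same sign. For $\theta$ slightly larger than $\pi$, these two responses are arbitrarily small and have opposite signs. Thus $\mathrm P_1$ fails with $s_1=1/4$, and $\kappa=1$.

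The rate $\log\log N$ is therefore exact for strong consistency. Because of the point $x=0$, it is also exact for weak consistency under sequential designs.

This example is also incompatible with Proposition 3.1 of Jacob (2010). That proposition asserts strong consistency under a Lipschitz condition, divergence of the information, and finiteness of $\sup_{|\theta|\ge\delta}\sum_N(D_N-D_{N-1})/D_N^2$. Start the design of Theorem 1(ii) at $x_1=1/2$. The series is then at most $2/\sin^2(\theta/2)$, so all three conditions hold.

**Example 3:** A polynomial model of index $k$. Denote the squares of the $3k+2$ coordinates of $\theta\in[-1,1]^{3k+2}$ by $U_0,\ldots,U_k$, $V_1,\ldots,V_k$, $W_0,\ldots,W_k$. Put

$$\begin{aligned}\mu_j&=U_j+W_j+\prod_iV_i+\Big(\sum_iV_i\Big)\Big(\sum_iW_i\Big),&&j=0,\ldots,k,\\ e_j&=V_j^{4k}+W_{j-1}^3W_j,&&j=1,\ldots,k.\end{aligned} \tag{9}$$

The $2k+1$ responses are $\mu_0,\ldots,\mu_k$ and $\mu_1+e_1,\ldots,\mu_k+e_k$. This is the model of Theorem 2. For $k=2$, its threshold at $\bar\theta=0$ is $\log\log\log\log N$.

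# Appendix: proofs

We use the following facts on globally subanalytic sets (van den Dries and Miller, 1996). Compact subanalytic sets belong to this class.

- **(F1)** The class is closed under first-order definitions. A definable subset of $\mathbb R$ is a finite union of points and intervals. A bounded definable function of one variable has one-sided limits.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** If $f(t',\tau)$ is definable, there is a finite set of rationals such that, for each $t'$, either $f(t',\tau)=0$ for small $\tau>0$, or $f(t',\tau)/\tau^q$ has a finite nonzero limit as $\tau\downarrow0$ for some $q$ in the set.
- **(F4)** A definable set is a finite union of definable $C^1$ manifolds. A nonempty definable $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. Definable maps do not increase dimension. If their fibres have dimension at most $j$, they lower it by at most $j$.

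To cover both estimators, write $r_x=r_N(x)$ and let $y_x$ be the current mean error at $x$, with $y_x=0$ if $r_x=0$. The point $g(\hat\theta^N)$ minimizes over $G$ the contrast

$$Q(u)=\sum_xr_x\,\psi_x(y_x,u_x),$$

with $\psi_x(y,u)=(u-y)^2$ for least squares. In proving Lemmas 4 and 5, Theorem 1 and Corollary 1, we use only two properties. First, for some $\beta\ge1$,

$$\begin{gathered}\beta^{-1}(u-y)^2\le\psi_x(y,u)\le\beta(u-y)^2,\\ |\psi_x(y,u)-\psi_x(y,v)|\le\beta|u-v|\,(|u-y|+|v-y|).\end{gathered} \tag{10}$$

Second, given the past, the error at $x$ has a fixed centred law with variance in $(0,1]$, which may depend on $x$.

*Proof of Lemma 1.* We argue by induction on $k$, the case $k=0$ being trivial. Write $t=(t',t_k)$.

(i) For each $t'$, the fibre of the set or of its complement contains an interval $(0,\tau)$. By (i) in dimension $k-1$, the same alternative holds for all $t'$ in some horn. The largest such $\tau(t')\le1$ is positive and definable. By (ii) in dimension $k-1$, it exceeds $t_{k-1}^C$ on a horn. This proves (i).

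(ii) By (F3) and induction, on some horn of $t'$ one of two cases holds. Either $f(t',\cdot)$ vanishes near $0$, or $f(t',t_k)/t_k^{q_k}\to c(t')\ne0$ with a fixed $q_k$. The definable set on which $f=0$, respectively $1/2\le f/(c(t')t_k^{q_k})\le2$, meets every horn and so contains one. Apply the induction hypothesis to $c$. The last assertion follows from $t^q\ge t_k^{\sum|q_j|}$ and $t_k\le1/2$. ■

*Proof of Lemma 2.* By Lemma 1, $\Phi_k$ is true on all of some horn $\Omega_{2k}(C)$, or false on all of it. Its truth is preserved when an $s_j$ increases or a $t_j$ decreases.

In the first case, answer each $s_j$ with $t_j=\min(s_j,t_{j-1}^C)^C$. This proves $\mathrm P_k$. In the second case, put $t'_0=1/2$, choose $s_j=(t'_{j-1})^C$, and on receiving $t_j$ put $t'_j=\min(t_j,s_j^C)$. Then $\Phi_k(s,t')$ fails, and hence so does $\Phi_k(s,t)$. This refutes $\mathrm P_k$. ■

*Proof of Lemma 3.* Choose $C_0$ so that $\Phi_k$ fails on $\Omega_{2k}(C_0)$ and, if $k\ge2$, $\Phi_{k-1}$ holds on $\Omega_{2k-2}(C_0)$. For $t\in\Omega_k(C_0^2)$, put $s_j=t_{j-1}^{C_0}$ and $\delta=s_1=2^{-C_0}$. Then $(s_1,t_1,\ldots,s_k,t_k)\in\Omega_{2k}(C_0)$. By (F2), there is a definable $u(t)\in G$ with no $(s,t)$-imitation. We shall shrink the horn finitely many times.

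By Lemma 1, each $u_x$ vanishes identically or satisfies $u_x\asymp t^{q(x)}$. Let $Z$ collect the points of the first kind and $J_0$ those with $q(x)=0$. For $j\ge1$, let $J_j$ collect those whose last nonzero exponent has index $j$. This exponent is positive, because $u$ is bounded.

On a small horn, $|u_x|>t_{j+1}$ for $x\in J_j$, $j<k$. Since also $s_1\ge\cdots\ge s_k$, the absence of an imitation shows that **no** $v\in G$ satisfies all of

$$\|v\|\le\delta,\qquad|v_x-u_x|\le s_j|u_x|\quad(x\in J_j,\ 1\le j\le k),\qquad v_Z=0 . \tag{11}$$

Put $H_j=J_j$ for $j<k$ and $H_k=J_k\cup Z$. For $x\in J_j$, $j\ge1$, let $\omega_x=c\,s_jt^{q(x)}$, with $c>0$ so small that $\omega_x\le s_j|u_x|$.

If $Z\neq\emptyset$, minimize $\|v_Z\|$ over the compact set defined by the first two conditions in (11), taking the value $1$ if that set is empty. The minimum is positive and definable in $t$. By Lemma 1, it exceeds some $t_k^{C_1}$, $C_1>0$, on a horn. Set $\omega_x=t_k^{C_1}$ for $x\in Z$. This gives (6).

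Next define $u^{(k)}=u$ and $u^{(j-1)}(t_1,\ldots,t_{j-1})=\lim_{t_j\downarrow0}u^{(j)}(t_1,\ldots,t_j)$. These maps are definable and take values in $G$. For $x\in H_j$, put $z_x=u_x^{(j)}$.

On $Z$, (7) is trivial. On $J_j$ we have $z_x\asymp t^{q(x)}$, because this monomial does not involve $t_{j+1},\ldots,t_k$. The first inequality of (7) follows for large $C$, as $t_{j-1}\le1/2$. The second holds at some point of every horn: fix $t_1,\ldots,t_j$ and take $t_{j+1},\ldots,t_k$ successively small enough. It therefore holds on a horn. Increasing $C$ preserves (6) and (7), so one value of $C$ serves for all the requirements.

It remains to bound $k$. We show that no $J_j$ is empty, by producing otherwise a solution of (11).

- If $J_0=\emptyset$, then $\|u(t)\|\le\delta$ on a small horn, and $v=u(t)$ is a solution.
- If $k=1$ and $J_1=\emptyset$, then $v=0$ is a solution.
- Suppose that $k\ge2$ and $J_j=\emptyset$ for some $j\ge1$. The pairs $(s_i,s_i^{C_0})$, $i\ne j$, form a point of $\Omega_{2k-2}(C_0)$. On a small horn, $|u_x|\le s_i^{C_0}$ for $x\in J_i$, $i\ge1$. The imitation provided by $\Phi_{k-1}$ is then a solution.

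Hence $K\ge k+1$. Finally, let $\Gamma_j\subset G$ be the image of $\Omega_j(C)$ under $u^{(j)}$. For $j\ge1$, a coordinate $x\in J_j$ vanishes on $\Gamma_{j-1}$ and nowhere on $\Gamma_j$. So $\Gamma_{j-1}\subset\overline{\Gamma_j}\setminus\Gamma_j$, and (F4) gives $k\le\dim\Gamma_k\le\dim G\le p$. ■

*Proof of Lemma 4.* Let $S_x(n)=ny_x(n)$. We first show, by a standard blocking argument, that there are $b_1,c_1\ge1$ with

$$\Pr\{|S_x(n)-z|\le\sqrt n\}\ge e^{-c_1h^2}\qquad(h\ge1,\ n\ge b_1h^2,\ |z|\le h\sqrt n). \tag{12}$$

Split the $n$ errors into $J=\lceil h^2\rceil$ blocks of length $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$. Put $w=\sqrt{n/J}$, so that $|z|/J\le w$. By the central limit theorem, if $b_1$ is large, a block sum falls in any given interval of length $2w$ centred in $[-2w,2w]$ with probability at least some $\gamma>0$. If the walk is within $w$ of $iz/J$ after $i$ blocks, it is therefore within $w$ of $(i+1)z/J$ after the next block with conditional probability at least $\gamma$. The probability in (12) is thus at least $\gamma^J\ge\gamma^{2h^2}$.

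Take $b_0=9b_1$ and $c_0=9Kc_1+1$. Call trial $i$ *well started* if $|S_x(n_{x,i-1})|\le h\sqrt{n_{x,i-1}}$ for all $x\in H$. The trial has $n'=n_{x,i}-n_{x,i-1}$ fresh errors at $x$, and $n'\ge n_{x,i}/2\ge n_{x,i-1}$. If it is well started, the displacement needed to reach $n_{x,i}z_{x,i}$ is at most $3h\sqrt{n'}$. By (12) and independence across points, it then succeeds with conditional probability at least $\gamma_h=e^{-9Kc_1h^2}$.

By the inequalities of Chebyshev and Markov, more than $M/2$ trials are badly started with probability at most $2K/h^2$. The probability that at least $M/2$ trials are well started and all of them fail is at most

$$(1-\gamma_h)^{M/2}\le\frac2{\gamma_hM}\le2e^{-h^2}\le h^{-2}.$$

Adding the two bounds proves the lemma. ■

*Proof of Lemma 5.* We use the objects of Lemma 3. Let $\bar g=\max_{v\in G}\|v\|$. Put $\lambda=A\sqrt m$, with $A\ge4$ so large that, for all $m\ge1$,

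$$(\lambda-2)^2/\beta>\beta K\,[4+m(1+\bar g)^2]. \tag{13}$$

*The list.* Let $E\ge C$ be a constant, fixed below. Put $T_0=m$ and $h_1=2^{C+1}\lambda$, and define recursively

$$M_j=\lceil e^{c_0h_j^2}\rceil,\qquad T_j=E\,T_{j-1}\prod_{i\le j}(M_i+1),\qquad h_{j+1}=2^{CT_j+1}\lambda .$$

Form an ordered tree of depth $k$ in which each node of depth $j-1$ has $M_j+1$ children. Number all nodes of depth $j$ from left to right, starting from $1$. Give the $i$-th the label $t_j=2^{-\tau_j}$, where $\tau_j=iET_{j-1}$. Then $ET_{j-1}\le\tau_j\le T_j$. The labels on any branch therefore form a point $t\in\Omega_k(C)$. For large $m$, all labels satisfy $t_j\le2^{-m}\le1/(2\lambda)$.

To each leaf attach the vector

$$n_x=m\quad(x\in H_0),\qquad n_x=\lceil\lambda^2/\omega_x^2\rceil\quad(x\notin H_0).$$

For $x\in H_j$, $j\ge1$, the quantities $n_x$, $\omega_x$ and $z_x$ depend only on the ancestor of depth $j$. Moreover,

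$$\big|\log_2(1/\omega_x)-q_{x,j}\tau_j\big|\le C'T_{j-1},$$

where $\log_2$ is the logarithm to base two and $C'$ depends on neither $m$ nor $E$. Choose $E$ so that $q_{x,j}E\ge2C'+C+1+\log_2(2\sqrt{b_0})$ for all these $x$.

Then $\omega_x$ is at least halved from one node of depth $j$ to the next, and $1/\omega_x\ge2\sqrt{b_0}\,2^{CT_{j-1}}$. Hence $n_x$ is at least doubled from node to node, and $n_x\ge b_0h_j^2\ge m$. The vectors of the leaves, read from left to right, thus form a nondecreasing list. Also $\lambda\le\sqrt{n_x}\,\omega_x\le2\lambda$, so (7) gives

$$\sqrt{n_x}\,|z_x|\le h_j,\qquad\sqrt{n_x}\,|u_x(t)-z_x|\le1\qquad(x\in H_j,\ j\ge1). \tag{14}$$

*Its size.* We have $\log T_1=O(m)$. For $j\ge2$, $\log T_j=O(h_j^2)$ and $\log h_j=O(T_{j-1})$, so that

$$\ell(\log T_j)\le\log T_{j-1}+O(1).$$

Finally $\log N(m)=O(T_k)$, so $\ell(N(m))\le\log T_k+O(1)$. The function $\ell$ is nondecreasing and Lipschitz. Applying it $k-1$ more times gives $\ell_k(N(m))\le\log T_1+O(1)=O(m)$. This proves (a).

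*A successful leaf.* Call a node of depth $j$ successful if $\sqrt{n_x}\,|y_x(n_x)-z_x|\le1$ for all $x\in H_j$. Starting at the root, move repeatedly to the first successful child. The node reached at depth $j-1$ depends only on the errors at $H_1\cup\cdots\cup H_{j-1}$, which are independent of those at $H_j$. By (14), Lemma 4 applies to its children with $h=h_j$. We therefore reach a leaf with probability at least $1-3kK/h_1^2$. With probability at least $1-K/m$, we also have $|y_x(m)|\le1$ on $H_0$.

Suppose that both events occur, and let $t$ and $n$ belong to that leaf. By (14), $\sqrt{n_x}\,|u_x(t)-y_x|\le2$ for $x\notin H_0$. Hence

$$Q(u(t))\le\beta K\,[4+m(1+\bar g)^2].$$

If $v\in G$ and $\|v\|\le\delta$, then (6) gives an $x\notin H_0$ with $\sqrt{n_x}\,|v_x-y_x|\ge\lambda-2$. Hence $Q(v)\ge(\lambda-2)^2/\beta$. By (13), no such $v$ is a minimizer. This proves (b). ■

*Proof of Theorem 1.* (i) By optional skipping (Doob, 1936), the errors at the successive visits to a fixed $x$ form an i.i.d. sequence, completed by independent copies if the visits are finite in number. As in Pronzato (2010), the law of the iterated logarithm then gives, almost surely,

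$$r_xy_x^2=O(\ell(r_x))\qquad\text{for all }x. \tag{15}$$

Fix a sample path on which (3) and (15) hold. Suppose that $\hat\theta^N\to\theta^*\ne\bar\theta$ along a subsequence. All limits and $O$-terms below refer to this subsequence, which we thin finitely many times. Write $u=g(\hat\theta^N)$. By (2) and (3), we may assume that some point $x^*$ satisfies

$$u_{x^*}\to g_{x^*}(\theta^*)\ne0,\qquad r_{x^*}/\ell_\kappa(N)\to\infty . \tag{16}$$

We sort the design points into layers. Let $L_0=\mathcal X$. As long as $x^*\in L_i$, put

$$\Lambda_i=\ell\Big(\max_{x\in L_i}r_x\Big),$$

which tends to infinity. Thin the subsequence so that $\log(1+r_x)/\log\Lambda_i$ converges in $[0,\infty]$ for each $x\in L_i$. Let $L_{i+1}$ consist of the points of $L_i$ with a finite limit.

On $L_{i+1}$, the counts are bounded by a fixed power of $\Lambda_i$. On $L_i\setminus L_{i+1}$, they eventually exceed every power of $\Lambda_i$. It follows that $L_{i+1}\ne L_i$ and, whenever the terms are defined,

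$$\Lambda_{i+1}\le\ell(\Lambda_i)+O(1),\qquad\Lambda_i=O(\ell_{i+1}(N)). \tag{17}$$

We claim that, for every integer $0\le i<\kappa$,

$$x^*\in L_i\qquad\text{and}\qquad\sum_{x\in L_i}r_xu_x^2=O(\Lambda_i). \tag{18}$$

By (16), the claim at $i$ implies $r_{x^*}=O(\Lambda_i)$, and hence $x^*\in L_{i+1}$.

For $i=0$, (18) follows from $Q(u)\le Q(0)$, (10) and (15). Let $1\le i<\kappa$, and assume (18) for all smaller indices. Then $x^*\in L_i$. Since $\mathrm P_i$ holds, $\Phi_i$ holds on some $\Omega_{2i}(C)$. Choose $c\ge1$ with $\max_{L_i}r_x\le\Lambda_{i-1}^c$ for large $N$, and put

$$s_j=\Lambda_{i-j}^{-c},\qquad t_j=s_j^C,\qquad j=1,\ldots,i .$$

By (17), these numbers form a point of $\Omega_{2i}(C)$ for large $N$. Let $v$ be an $(s,t)$-imitation of $u$. We compare $v$ with $u$ layer by layer.

For $x\in L_i$, we have $r_xv_x^2\le r_xs_1^2\le1$. Hence $r_x\psi_x(y_x,v_x)=O(\Lambda_i)$.

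For $x\in L_h\setminus L_{h+1}$ with $h<i$, both $r_xu_x^2$ and $r_xy_x^2$ are $O(\Lambda_h)$, while $r_x$ exceeds every power of $\Lambda_h$. So $|u_x|\le t_{i-h}$ eventually, and (4) gives $|v_x-u_x|\le|u_x|/\Lambda_h$. By (10),

$$r_x\,|\psi_x(y_x,v_x)-\psi_x(y_x,u_x)|\le\frac{\beta\,r_x|u_x|\,(3|u_x|+2|y_x|)}{\Lambda_h}=O(1).$$

Thus $Q(u)\le Q(v)$ yields $\sum_{L_i}r_x\psi_x(y_x,u_x)=O(\Lambda_i)$. With (10) and (15), this proves (18).

If $\kappa<\infty$, take $i=\kappa-1$. Then $r_{x^*}=O(\ell_\kappa(N))$, contradicting (16). If $\kappa=\infty$, the sets $L_0,\ldots,L_K$ decrease strictly and all contain $x^*$, which is impossible.

(ii) Here $k=\kappa$ is finite, since $a_N\ge1$. Choose $N_i\uparrow\infty$ with $a_{N_i}/\ell_k(N_i)\to0$, and put $m_i=\lfloor\ell_k(N_i)/(2B)\rfloor$. After thinning, we may assume that Lemma 5 applies to each $m_i$, that $m_i\ge2^i$, and that $m_{i+1}\ge N_i$. We may also assume $N(m_i)\le N_i/2$, because for large $i$

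$$\ell_k(N(m_i))\le\tfrac12\ell_k(N_i)<\ell_k(N_i/2).$$

First bring all counts to $m_1$, in any order. Stage $i$ starts with all counts equal to $m_i$. It passes through the list of Lemma 5 for $m_i$, reaching its end at time $N(m_i)$. It then always observes a least visited point, until all counts equal $m_{i+1}$. This design is non-random.

For $Km_i\le N\le N_i$, we have $\min_xr_N(x)/a_N\ge m_i/a_{N_i}$, which tends to infinity. For $N_i\le N\le Km_{i+1}$, at least $N/2$ balancing steps have been made in the stage, so $\min_xr_N(x)\ge\lfloor N/(2K)\rfloor$. Since $a_N=o(N)$, we obtain $\min_xr_N(x)/a_N\to\infty$. Condition (3) follows from $D_N(\theta,\bar\theta)\ge\min_xr_N(x)\,\|g(\theta)\|^2$, compactness and $\mathrm H_{\rm id}$.

Since $\sum B/m_i<\infty$, the Borel–Cantelli lemma shows that, almost surely, every late stage contains a time at which $\|g(\hat\theta^N)\|>\delta$. By continuity of $g$, there is $\delta'>0$ such that $\|\hat\theta^N-\bar\theta\|>\delta'$ at these times. ■

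*Proof of Theorem 2.* Use the model (9), and describe a point of $G$ by $(\mu,e)$. If all responses vanish, then $U=W=0$ and $e=0$, so $V=0$. This is $\mathrm H_{\rm id}$. We need three facts about $G$.

(a) Every $(\mu,e)\in[0,1]^{2k+1}$ with some $e_i=0$ belongs to $G$. Take $W=0$, $U=\mu$ and $V_j=e_j^{1/(4k)}$.

(b) Every $(\mu,e)$ with $\mu\in[0,1]^{k+1}$ and $e_j=\mu_{j-1}^3\mu_j$ belongs to $G$. Take $U=V=0$ and $W=\mu$.

(c) Every point of $G$ satisfies

$$e_i\le2\mu_i^2\ \text{ for some }i\ge1,\qquad\text{or}\qquad e_j\le\mu_j(\mu_j+\mu_{j-1})\ \text{ for all }j\ge1 . \tag{19}$$

Indeed, if $\max W\le\max V$, then $(\max W)^2\le\mu_j$ for all $j$. For the index $i$ of the smallest $V_i$, also $V_i^k\le\mu_i$. Both terms of $e_i$ are then at most $\mu_i^2$. If instead $\max V\le\max W$, then $V_j^{4k}\le(\max V)^4\le\mu_j^2$ and $W_{j-1}^3W_j\le\mu_{j-1}\mu_j$ for all $j$.

*$\mathrm P_k$ fails.* Put $\mu_0=1$. Choose $s_j=\mu_{j-1}^3/100$, and on receiving $t_j$ put $\mu_j=\min(s_j,t_j/2)$. Let $u$ be the point given by (b), so that $e_j=100s_j\mu_j\le\mu_j$. Both $\mu_j$ and $\mu_j+e_j$ are at most $t_j$. An imitation $(\mu',e')$ would therefore satisfy, for all $j\ge1$,

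$$\mu'_j\le2\mu_j,\qquad e'_j\ge e_j-3s_j\mu_j=97s_j\mu_j .$$

But $2(\mu'_j)^2\le8s_j\mu_j$, and $\mu'_0,\mu'_1\le s_1$ gives $\mu'_1(\mu'_1+\mu'_0)\le4s_1\mu_1$. Both alternatives of (19) are violated, so no imitation exists.

*$\mathrm P_l$ holds for $1\le l<k$.* Answer with $t_h=\frac12\min(1,s_1,\ldots,s_h)$. Given $u=(\mu,e)\in G$, let $\nu(j)$ be the number of $h\le l$ with $\mu_j\le t_h$. We claim that some $i\ge1$ satisfies

$$\nu(i)=0\qquad\text{or}\qquad e_i\le2t_{\nu(i)}\mu_i .$$

Under the first alternative of (19), its index $i$ will do. Under the second, note that $\nu$ takes at most $k$ values on $\{0,\ldots,k\}$. Hence $\nu(i)\le\nu(i-1)$ for some $i$. If $\nu(i)\ge1$, both $\mu_i$ and $\mu_{i-1}$ are then at most $t_{\nu(i)}$, and the claim follows.

Obtain $v$ from $u$ by replacing the response $\mu_i+e_i$ with $\mu_i$, and then replacing every response with its minimum with $t_1$. By (a), $v\in G$, and $\|v\|\le s_1$. Among the responses not exceeding $t_1$, only $\mu_i+e_i$ can have changed. If it is at most $t_h$, then $\nu(i)\ge h$, and the change is $e_i\le2t_h\mu_i\le s_h(\mu_i+e_i)$. So $v$ is an imitation, and $\kappa=k$. ■

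*Proof of Theorem 3.* Call a nonempty $H\subset\mathcal X$ *liftable* if, for each $s>0$, there is $t>0$ such that every $u\in G$ with $\|u_H\|\le t$ has $u_H=v_H$ for some $v\in G$ with $\|v\|\le s$. If every $H$ is liftable, then $\kappa=\infty$. Indeed, take all $t_j$ equal to a value $t$ that works for $s=s_1$ and every $H$, and use $H=\{x:|u_x|\le t\}$. If this set is empty, take $v=0$.

(i) Fix $H$. Let $\varrho$ be the maximal rank of $\eta_H=(\eta(x,\cdot))_{x\in H}$ on the connected open set. The definable set $I=\eta_H(\Theta)$ has dimension at most $\varrho$. By (F4), outside a definable set $\Sigma$ of smaller dimension, $I$ is locally a $\varrho$-dimensional $C^1$ manifold.

Three subsets of $\Theta$ are Lebesgue-null:

- its boundary, by (F4);
- the set where the rank is below $\varrho$, by analyticity;
- the set of points of rank $\varrho$ mapped into $\Sigma$, whose dimension is at most $\dim\Sigma+p-\varrho<p$.

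At any other $\bar\theta$, the map $\eta_H$ is a submersion into $I$. It sends each neighbourhood of $\bar\theta$ onto a neighbourhood of $\eta_H(\bar\theta)$ in $I$, so $H$ is liftable. There are finitely many sets $H$, which proves (i).

(ii) By the inverse function theorem and $\mathrm H_{\rm id}$, there are $\rho>0$ and $R\ge1$ such that, for every set $J$ of $p$ design points:

- $\|v-v'\|\le R\|v_J-v'_J\|$ for all $v,v'\in G$ of norm at most $\rho$;
- each $z\in\mathbb R^J$ with $\|z\|\le\rho/R$ equals $v_J$ for some $v\in G$ with $\|v\|\le R\|z\|$.

Suppose that $\mathrm P_1$ holds, with answer $\tau(s)$ to $s$. To prove $\mathrm P_k$, put

$$t^*=\min(\rho,s_1)/R,\qquad s'_j=\min\{\rho,\ s_j/(R+1)\},\qquad t_j=\min\{t^*,\tau(s'_j)\}.$$

Given $u\in G$, let $J$ index its $p$ coordinates of smallest modulus. Obtain $z$ from $u_J$ by replacing with zero the entries of modulus above $t^*$. Take $v\in G$ with $v_J=z$ and $\|v\|\le\min(\rho,s_1)$.

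Let $|u_x|\le t_j$. If $x\in J$, then $v_x=u_x$. Otherwise $\|u_J\|\le|u_x|\le t_j$, so $v_J=u_J$. Let $v'$ be an $(s'_j,\tau(s'_j))$-imitation of $u$. Then

$$|v_x-u_x|\le R\|u_J-v'_J\|+|v'_x-u_x|\le(R+1)s'_j|u_x|\le s_j|u_x| .$$

So $\mathrm P_1$ implies every $\mathrm P_k$.

For the last assertion, sets of at most $p$ points are liftable by the second property above. For a larger $H$, the hypothesis says that $u_H=0$ forces $u=0$. By compactness, $H$ is then liftable with $v=u$. ■

*Proof of Corollary 1.* Modify the design of Theorem 1(ii) as follows. In stage $i$, leave the list at the first vector for which every minimizer has $\|g(\hat\theta)\|>\delta$. Observe the uninformative point from then until time $N'_i=N(m_i)$, and balance as before. These observations do not change the set of minimizers, and the lower bounds on the counts remain valid.

Each design point is a fixed function of the past observations. The process therefore has the same law as one that reads its errors from independent sequences attached to the design points. Lemma 5(b) now gives $\Pr\{\|\hat\theta^{N'_i}-\bar\theta\|>\delta'\}\ge1-B/m_i$. ■

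*Proof of Corollary 2.* Since $\min_xr_N(x)\ge\lfloor F_N/K\rfloor$, Theorem 1(i) gives consistency. The rest adapts arguments of Wynn (1970), Pronzato (2010) and Freise et al. (2021b).

We have $\max_xd_N(x,\theta)\ge p$ and $d_N(x,\theta)\le N/r_N(x)$. So (8) only selects points with $r_N(x)\le N/p$, and all counts are at most $N/p+F_N+p$. The $p$-th largest count is therefore eventually at least $N/(2pK)$. By $\mathrm H_{\rm reg}$, the matrices $\mathrm M^{-1}(\xi_N,\bar\theta)$ are bounded, and $\max_x|d_N(x,\hat\theta^N_{LS})-d_N(x,\bar\theta)|\to0$.

Let $\Delta_N\ge0$ be the gap between the optimal log-determinant at $\bar\theta$ and $\log\det\mathrm M(\xi_N,\bar\theta)$. It is bounded, and concavity gives $\max_xd_N(x,\bar\theta)\ge p+\Delta_N$. The rank-one update of the determinant gives

$$(N+1)\Delta_{N+1}-N\Delta_N=\Delta_N+p-d_N(x_{N+1},\bar\theta)+O(1/N).$$

The right side is at most $o(1)$ at adaptive steps and is $O(1)$ at forced steps. Summing gives $N\Delta_N\le o(N)+O(F_N)$, so $\Delta_N\to0$. The set of information matrices is compact and $\log\det$ is strictly concave, so the matrices converge to the optimal one. ■

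*Proof of Theorem 4.* The errors $Y_i-\pi(x_i,\bar\theta)$ have the second property listed at the start of the appendix. Put $\bar\pi=\pi(x,\bar\theta)$. Maximum likelihood minimizes $Q$ when $\psi_x(y,u)$ is the Kullback–Leibler divergence $\mathrm{KL}(\bar\pi+y\,\|\,\bar\pi+u)$ between Bernoulli laws. With $w=(\bar\pi+u)(1-\bar\pi-u)$, Pinsker's inequality, the $\chi^2$ bound and differentiation give

$$2(u-y)^2\le\psi_x(y,u)\le\frac{(u-y)^2}{w},\qquad\frac{\partial\psi_x}{\partial u}=\frac{u-y}{w}.$$

By compactness, $w$ is bounded away from zero on the convex hull of $g_x(\Theta)$. Hence (10) holds, and the preceding proofs apply. ■
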